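# Approximation schemes for multilevel knapsack problems with side payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader and $k-1$ followers move in turn, each subject to at most $m$ packing constraints. The weights and payoffs of an item may depend arbitrarily on what the players have done with that item. Such games include the bilevel knapsack problem of Chen and Zhang, as well as problems that are hard for every level of the polynomial hierarchy. For fixed $k$, $m$ and $\epsilon$, we compute in near-linear time a plan that gives the leader her best subgame-perfect payoff up to $\epsilon$, and that each follower obeys for a side payment of $\epsilon$. Both amounts are relative to given upper bounds on the payoffs. Recommended moves may use $1+\epsilon$ times the capacity, and deviations are limited to $1-\epsilon$ times the capacity. Neither half of this slack can be dropped unless $P=NP$. For private knapsacks we also give two schemes with exact capacities: one for any fixed $k$ with a coarser additive error, and a multiplicative one for two players and nonnegative leader payoffs.

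*Keywords:* Multilevel, Knapsack, Approximation scheme, Stackelberg, Side payments

## 1. Introduction

With a single decision maker, the knapsack problem can be approximated to any precision in polynomial time [1]. Much less is known when a *leader* acts first and a selfish *follower* responds. Several such models have been proposed. The leader may set the follower's capacity (Dempe and Richter [2]), occupy part of a shared knapsack (Mansi et al. [3]), or remove items (DeNegre [4]). In the model of Chen and Zhang [5], each player owns a knapsack, and an item of profit $p_i$ pays $p_i+a_i$ to each player if both pack it. The leader maximizes the total profit.

For the last model, Qiu and Kern [6] obtained the ratios $3/2+\epsilon$ and $2+\epsilon$, depending on the case. These are tight with respect to the *cooperative* optimum. They conclude by observing that very small side payments let the leader resolve the follower's ties, and they suggest approximating the resulting *optimistic* value. We take up this suggestion and ask what small side payments achieve computationally, for two players and for longer chains of command.

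The obstacles are considerable. Caprara et al. [7] proved that the first three models are $\Sigma_2^p$-complete, and that the first two have no constant-factor approximation unless $P=NP$. For DeNegre's model, Chen, Wu and Zhang [8] gave a polynomial time approximation scheme (PTAS), and they excluded ratios below $4/3$ when the follower has two constraints. Weninger [9] gave a much faster $(2+\epsilon)$-approximation. Further rounds of protection and interdiction lead to every level of the polynomial hierarchy [10].

If constraints may be perturbed slightly, efficient schemes exist for single-level block-structured programs (Brinkop et al. [11]). The closest result for nested quantifiers is due to Dreier, Ganian and Hamm [12], who loosen and tighten constraints much as we do. Their theorem applies to graphs of bounded width, but it permits just one universally quantified weight term per block of the formula. A single knapsack follower already needs two, his weight and his profit. We are not aware of a published scheme for an arbitrary fixed number of knapsack levels.

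Our main result is such a scheme. It covers all four models above and needs no relation between the players' objectives. Fig. 1 lists it together with two results for exact capacities. Here $OPT$ is the optimistic value of the original game, without payments or slack. The number $U_j$ bounds the gains and losses of player $j$ in a nearly feasible play. The number $\Gamma$, which can be much larger, bounds the total influence of the items in one knapsack.

| Players | Assumptions | Capacities | Leader obtains | Payment to $j$ | Theorem |
|---|---|---|---|---|---|
| fixed $k$ | fixed number of constraints | slack $\pm\epsilon$ | $OPT-\epsilon U_1$ | $\epsilon U_j$ | 1 |
| fixed $k$ | private knapsacks; unpacked items pay nothing | exact | $OPT-\epsilon\Gamma$ | $\epsilon\Gamma$ | 2 |
| 2 | private knapsacks; nonnegative leader payoffs; follower earns only from items he packs | exact | $(1-\epsilon)OPT$ | any amount above $\epsilon$ times his profit | 3 |

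**Fig. 1.** Approximation schemes with side payments.

Theorem 3 gives a PTAS with side payments for every case of the Chen–Zhang problem, even if the payment is deducted from the objective. For zero-sum games, Theorem 1 yields a multiplicative scheme that uses the slack but no payments.

The usual method of guessing the large items fails for the general model. An early player can change an unbounded number of items, each of which is large for a later player. Our main ingredient is an *elimination lemma*: the outcomes that the next player can reach are approximately determined by a constant number of truncated sums over the items. These sums have the same form as the original weights and payoffs, so the lemma can be applied once per level. What remains is a game tree of constant size. We return to the original game by a back-and-forth argument in the style of Ehrenfeucht [13].

Section 2 defines the model, Section 3 proves the elimination lemma, and Section 4 derives the three schemes. Section 5 contains lower bounds, and Section 6 closes with some remarks.

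## 2. Multilevel knapsack with side payments

There are items $1,\dots,n$ and players $1,\dots,k$, who move in this order with perfect information. Player 1 is the leader. A *move* $x^j$ of player $j$ selects an option $x_i^j$ from a finite set $S_i^j$ for each item $i$. A sequence $h=(x^1,\dots,x^j)$ is a *history* of length $j$. A history of length $k$ is a *play*. We write $h_i=(x_i^1,\dots,x_i^j)$.

A function of the form $\sum_i F_i(h_i)$ is called *separable*. The functions $F_i$ are given as tables of rational numbers. We put $N=\sum_i\prod_j|S_i^j|$, so $N=2^kn$ for binary options.

Player $j$ maximizes a separable payoff $u_j$ of the play, whose table entries may have either sign. He has at most $m$ constraints. Each requires a nonnegative separable function of $(x^1,\dots,x^j)$ to be at most 1. The largest of these functions is the *load* $\ell_j$ of his move, and the move is *feasible* if $\ell_j\le 1$. We assume that the next player has a feasible move whenever all earlier moves were feasible.

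We speak of *private knapsacks* if all options are binary and the only constraint of player $j$ is $\sum_i w_i^jx_i^j\le W_j$.

Let $OPT$ be the largest value of $u_1$ that results from a feasible move of the leader followed by a pure subgame-perfect equilibrium of the remaining game. For $k=2$ this is the optimistic bilevel optimum.

**Example.** The Chen–Zhang problem has private knapsacks. With moves $x,y$, its payoffs are

$$u_1=\sum_i\big(p_i(x_i+y_i)+2a_ix_iy_i\big),\qquad u_2=\sum_i(p_i+a_ix_i)y_i .$$

A shared knapsack is a constraint involving both moves. A leader who sets the capacity can be modeled as filling part of a shared knapsack with dummy items of sizes $1,2,4,\dots$. Interdiction is the constraint $\sum_i2x_iy_i\le1$, which is unaffected by any slack smaller than 1.

A *plan* consists of a move for the leader and an algorithm that recommends a move to each follower, given the history. Fix a *slack* $\sigma\ge0$. A history is *admissible* if it starts with the leader's move and each later move is either the recommended one or has load at most $1-\sigma$. The leader's move, and all recommendations after admissible histories, must have load at most $1+\sigma$.

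Let $z(h)$ be the play that results if everybody obeys after $h$. The *value* of the plan is $u_1(z(x^1))$. Payments $b_2,\dots,b_k$ *enforce* the plan if

$$u_j(z(h))+b_j>u_j(z(h,x))$$

for every admissible $h$ of length $j-1\geq 1$ and every non-recommended move $x$ of load at most $1-\sigma$. Thus, if a follower is paid exactly when he obeys, obedience is the unique subgame-perfect equilibrium on admissible histories.

### 2.1. Dynamic programming for a single move

For $v\in\mathbb R_+^d$, let $\bar v$ be the *truncation* of $v$, with coordinates $\min\{v_r,1\}$. Distances between nonnegative vectors are measured by

$$\operatorname{dist}(u,v)=\|\bar u-\bar v\|_\infty .$$

Truncating the summands does not change the truncation of a sum. Hence

$$\operatorname{dist}(u+u',v+v')\le \operatorname{dist}(u,v)+\operatorname{dist}(u',v').\tag{1}$$

The following lemma is a standard construction of approximate Pareto sets (cf. [14]), carried out on a balanced tree as in [12].

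**Lemma 1.** *Let $P_1,\dots,P_n$ be nonempty lists of vectors in $\mathbb Q_+^d$ of total length $N$, with a cost attached to every entry. A selection takes one entry from each list and adds up the vectors and the costs. For $0<\eta\le1$ one can compute at most $\lceil2/\eta\rceil^d$ selections such that every selection is within distance $\eta$ of a computed one of no larger cost. This takes $N(\log(4n/\eta)/\eta)^{O(d)}$ arithmetic operations.*

**Proof.** Place the lists at the leaves of a binary tree with at most $H=\lceil\log_2n\rceil+1$ levels. Put $\alpha=\eta/(16n)$ and $\beta=\eta/(8H)$. Divide each coordinate axis into $[0,\alpha]$ and the intervals $(\alpha(1+\beta)^t,\alpha(1+\beta)^{t+1}]$ for $t\ge0$. This divides the unit cube into $(\log(4n/\eta)/\eta)^{O(d)}$ boxes.

The candidates at a leaf are the entries of its list. The candidates at an inner node are all combinations of the selections kept at its children. At each node and for each box, keep a cheapest candidate whose truncation lies in the box.

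Consider a subtree with $t$ levels and $s$ nodes. By induction, each selection $p$ for this subtree has a kept selection $q$ of no larger cost such that, coordinatewise,

$$\bar q\le(1+\beta)^t(\bar p+s\alpha),\qquad \bar p\le(1+\beta)^t(\bar q+s\alpha).$$

At the root, $(1+\beta)^H\le1+\eta/4$ and $s\alpha\le\eta/8$, so $\operatorname{dist}(p,q)\le\eta/2$. Finally, keep a cheapest selection in each cube of a grid of width $\eta/2$. □

## 3. Eliminating a level

After a given history, the options of the next player on item $i$ produce a finite set $P_i$ of vectors. The totals he can reach form the Minkowski sum $\sum_iP_i$. We describe this sum approximately by a vector $\sum_i\psi(P_i)$ whose dimension does not depend on $n$. To allow iteration, $\psi$ must be nonnegative, and only the truncation of $\sum_i\psi(P_i)$ may matter.

We begin with sets of small vectors. Let $1/\delta$ be a positive integer and let $\Lambda=(\delta\mathbb Z\cap[-1,1])^d$. For a finite nonempty set $P$, put $s_\lambda(P)=\max_{p\in P}\lambda\cdot p$. Let $\chi(P)$ be the vector that lists the positive and negative parts

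$$s_\lambda(P)^+/(3d),\qquad s_\lambda(P)^-/(3d)\qquad(\lambda\in\Lambda).$$

We use the Shapley–Folkman lemma [15]: for sets $Q_i\subseteq\mathbb R^d$, every point of $\operatorname{conv}\sum_iQ_i$ is a sum of points $c_i\in\operatorname{conv}Q_i$, with $c_i\in Q_i$ for all but at most $d$ indices.

**Lemma 2.** *Let $P_i,Q_i\subseteq[0,\delta]^d$ be finite and nonempty, and suppose that*

$$\operatorname{dist}\Big(\sum_i\chi(P_i),\sum_i\chi(Q_i)\Big)\le\frac{\delta}{3d}.$$

*Then every $p\in\sum_iP_i$ is within distance $4d\delta$ of some $q\in\sum_iQ_i$.*

**Proof.** Let $B$ be the set of coordinates in which $p$ is smaller than 1. Put

$$Z=\{v: v_r=\bar p_r\text{ for }r\in B,\ v_r\ge1\text{ for }r\notin B\},\qquad C=\operatorname{conv}\sum_iQ_i .$$

We claim that $C$ meets $Z+[-\rho,\rho]^d$, where $\rho=(d+2)\delta$. Otherwise, strict separation gives a vector $\mu$ with $\|\mu\|_1=1$ and

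$$\max_{c\in C}\mu\cdot c<\inf_{v\in Z}\mu\cdot v-\rho .$$

The infimum is finite, so $\mu$ is nonnegative outside $B$ and the infimum equals $\mu\cdot\bar p$. Round $\mu$ down to $\lambda\in\Lambda$. Then $\lambda$ is still nonnegative outside $B$. Since $C\subseteq\mathbb R_+^d$ and $\mu\cdot\bar p\le\lambda\cdot\bar p+d\delta$, we obtain

$$\sum_is_\lambda(Q_i)<\lambda\cdot\bar p-2\delta.\tag{2}$$

Write $H^\pm=\sum_is_\lambda(P_i)^\pm$ and $K^\pm=\sum_is_\lambda(Q_i)^\pm$. Evaluating $\lambda$ on the summands of $p$ shows that

$$H^+-H^-\ge\lambda\cdot p\ge\lambda\cdot\bar p,\qquad H^-\le\sum_{r\in B}\bar p_r\le d .$$

By hypothesis, $\min\{H^\pm,3d\}$ and $\min\{K^\pm,3d\}$ differ by at most $\delta$. Thus $K^-\le H^-+\delta$. As $\lambda\cdot\bar p+H^-\le 2d$, we also have

$$K^+\ge\min\{H^+,3d\}-\delta\ge\lambda\cdot\bar p+H^--\delta .$$

Together these give $K^+-K^-\ge\lambda\cdot\bar p-2\delta$, contradicting (2). This proves the claim.

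Every point of $Z$ has truncation $\bar p$, so some $c\in C$ satisfies $\operatorname{dist}(p,c)\le\rho$. By the Shapley–Folkman lemma, replacing at most $d$ summands turns $c$ into a point $q\in\sum_iQ_i$. This changes each coordinate by at most $d\delta$. Hence $\operatorname{dist}(p,q)\le(2d+2)\delta\le4d\delta$. □

In general, an item has both small and large options, and using a large one makes the small ones unavailable. We deal with this by separating rare from frequent kinds of items.

**Lemma 3 (elimination lemma).** *For every $d$ and rational $0<\eta\le1$ one can compute $d'$, a number $0<\eta'\le 1$, and a map $\psi$ from finite nonempty subsets of $\mathbb Q_+^d$ to $\mathbb Q_+^{d'}$ with the following property. For every $n$, if*

$$\operatorname{dist}\Big(\sum_{i=1}^n\psi(P_i),\sum_{i=1}^n\psi(Q_i)\Big)\le\eta',$$

*then every $p\in\sum_iP_i$ is within distance $\eta$ of some $q\in\sum_iQ_i$. Evaluating $\psi(P)$ takes $O_{d,\eta}(|P|)$ operations.*

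**Proof.** By truncating all points first, we may assume that all sets lie in $[0,1]^d$. Put

$$\delta=\frac1{\lceil9d/\eta\rceil},\qquad b=\frac d\delta,\qquad\gamma=\frac\delta b,\qquad M=b+\frac{db}\delta .$$

The *coarse type* of $P$ is the set obtained by rounding all coordinates of all its points up to multiples of $\gamma$. Let $T$ be the number of possible coarse types. The *fine type* is defined in the same way with $\gamma/(MT)$ in place of $\gamma$. It determines the coarse type. Since $\delta$ is a multiple of $\gamma$, a coordinate exceeds $\delta$ if and only if its rounded value does.

For $J\subseteq\{1,\dots,d\}$, let $\pi_J$ set the coordinates outside $J$ to zero, and let

$$P^J=\pi_J(P)\cap[0,\delta]^d .$$

The vector $\psi(P)$ has two groups of entries.

1. For every coarse type and every fine type, it has the entry $1/M$ if $P$ is of that type, and 0 otherwise.
2. For every set $\mathcal T$ of coarse types and every $J$, it has the block $\chi(P^J)$ if the coarse type of $P$ is in $\mathcal T$ and $P^J\ne\emptyset$. Otherwise this block is zero.

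Let $\eta'=1/(2M)$, which is at most $\delta/(3d)$. Assume the hypothesis, and let $p=\sum_ip_i$ with $p_i\in P_i$.

*Rare types.* By the first group of entries, each type either occurs equally often in the two families or occurs at least $M$ times in both. Call a coarse type *rare* if it occurs fewer than $M$ times. Sets of rare coarse type can then be matched between the families so that fine types agree. In each matched set $Q_i$, choose a point with the same fine rounding as the point chosen in its partner. There are fewer than $MT$ pairs, so the total error is at most $\gamma\le\delta$.

By (1), we may treat the remaining sets separately. From now on, all sums range over these sets, and each of their coarse types occurs at least $M$ times in both families.

*Marking.* Let $J$ consist of the coordinates in which fewer than $1/\delta$ of the points $p_i$ exceed $\delta$. For $r\in J$, mark all indices $i$ for which $p_i$ exceeds $\delta$ in coordinate $r$. For $r\notin J$, mark $1/\delta$ such indices. At most $b$ indices are marked.

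For unmarked $i$ we have $\pi_Jp_i\in P_i^J$. Each remaining coarse type has at least $M-b$ unmarked indices. Therefore all the sets $P_i^J$ and $Q_i^J$ are nonempty. Put

$$a=\sum_{i\text{ unmarked}}\pi_Jp_i .$$

*Giving small options to the marked indices.* For each marked $i$, draw a uniformly random unmarked index $i'$ of the same coarse type. The expectation of $\sum_{i\text{ marked}}\pi_Jp_{i'}$ is at most $\frac b{M-b}a=\frac\delta da$. Divide each coordinate with $a_r>0$ by $a_r$ and add up. The result has expectation at most $\delta$, so some outcome satisfies

$$\sum_{i\text{ marked}}\pi_Jp_{i'}\le\delta a .$$

The set $P_i$ contains a point with the same coarse rounding as $p_{i'}$. Its projection lies in $P_i^J$ and exceeds $\pi_Jp_{i'}$ by at most $\gamma$ in each coordinate. Adding these projections to $a$ gives a point $\tilde a\in\sum_iP_i^J$ with $a\le\tilde a\le(1+\delta)a+b\gamma$. Thus $\operatorname{dist}(a,\tilde a)\le2\delta$.

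*Transferring the small options.* Consider the block of $\psi$ that belongs to $J$ and the set of remaining coarse types. It shows that Lemma 2 applies to the sets $P_i^J$ and $Q_i^J$. Hence there are points $q_i\in Q_i$ such that $c=\sum_i\pi_Jq_i$ is within distance $4d\delta$ of $\tilde a$.

*Restoring the large options.* Assign to the marked indices distinct partners of the same coarse type in the second family, uniformly at random. Each set becomes a partner with probability at most $b/M\le\delta/d$. By the same averaging argument, there is an assignment in which the partners contribute at most $\delta c$ to $c$.

For each marked $i$, replace the point chosen in its partner by one with the same coarse rounding as $p_i$. Let $q$ be the resulting sum.

In each coordinate outside $J$, both $\sum_ip_i$ and $q$ have at least $1/\delta$ summands exceeding $\delta$, so both truncate to 1. In the coordinates of $J$, the sum over the non-partners is within distance $2\delta+4d\delta+\delta$ of $a$. The sum over the partners differs from the sum over the marked indices by at most $b\gamma=\delta$.

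Including the rare types, (1) bounds the total distance by $(4d+5)\delta\le\eta$. □

## 4. Approximation schemes for the leader

### 4.1. From a small tree to a plan

This subsection does not use separability. It applies to any finite game in which the set of moves of player $j$ is fixed in advance and $\ell_j$ depends only on the first $j$ moves.

Fix scales $U_1,\dots,U_k>0$ and $0<\eta\le1/5$. A *model of accuracy $\eta$* consists of pseudometrics $D_j$ on the histories of length $j$, thresholds $\eta_j\geq 0$, and a list $L(h)$ of moves for each history $h$ that is not a play. We allow $D_j=\infty$, and write $h\sim h'$ if $D_j(h,h')\le\eta_j$. We require three properties.

* **(M1)** If $h\sim h'$ have length $j-1$, then for every move $x$ there is a move $x'$ with $D_j((h,x),(h',x'))\le\eta_j/2$.
* **(M2)** For every $h$ of length $j-1$ and every move $x$, there is $x'\in L(h)$ with $D_j((h,x),(h,x'))\le\eta_j/2$.
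* **(M3)** On plays $z\sim z'$, each payoff $u_j$ differs by at most $\eta U_j$, and each $\min\{\ell_j,2\}$ differs by at most $\eta$.

Properties (M1) and (M2) imply the following:

$$\text{if }h\sim h',\text{ then every move }x\text{ has some }x'\in L(h')\text{ with }(h,x)\sim(h',x').\tag{3}$$

In particular, related histories extend to related plays. So by (M3), their loads also differ by at most $\eta$ after truncation at 2.

**Algorithm 1.** Build the tree whose root is the empty history and in which the children of $t$ are the histories $(t,x)$ with $x\in L(t)$. The load of a node is the load of its last move.

Compute sets $E(t)$ of leaves from the bottom up. For a leaf, let $E(t)=\{t\}$. If follower $j$ moves at $t$, put $z$ into $E(t)$ when both of the following hold:

* $z\in E(t')$ for a child $t'$ of load at most $1+\eta$;
* every child $t''$ of load at most $1-\eta$ has some $z''\in E(t'')$ with $u_j(z'')\le u_j(z)+2\eta U_j$.

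Among the children $t$ of the root with load at most $1+\eta$ and the leaves $z\in E(t)$, choose a pair that maximizes $u_1(z)$.

**Lemma 4.** *Algorithm 1 yields a plan with slack $2\eta$ and value at least $OPT-2\eta U_1$. It is enforced by the payments $5\eta U_j$.*

**Proof.** Let $h$ be a nonempty history of feasible moves, and let $z^*$ be the outcome of a subgame-perfect equilibrium after $h$. We claim that every node $t\sim h$ has some $z\in E(t)$ with $z\sim z^*$.

We use backward induction, the claim being clear for plays. Let player $j$ move at $h$, and let $x$ be his equilibrium move. By (3), $t$ has a child $t'\sim(h,x)$, and its load is at most $1+\eta$. Induction gives $z\in E(t')$ with $z\sim z^*$.

Now let $t''$ be a child of load at most $1-\eta$. By (3) there is a move $x''$ with $(h,x'')\sim t''$, and this move is feasible. The equilibrium continues from $(h,x'')$ to a play that gives player $j$ at most $u_j(z^*)$. By induction and (M3), some $z''\in E(t'')$ has $u_j(z'')\le u_j(z)+2\eta U_j$. Hence $z\in E(t)$, proving the claim.

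Apply the claim to an optimal move of the leader and a related child of the root. It follows that the algorithm finds a pair $(t,z)$ with $u_1(z)\ge OPT-\eta U_1$. The leader plays $t$.

During the game, the plan maintains a node $t$ related to the actual history $h$, and a target $z\in E(t)$. All choices below are made by a fixed rule. Let $t'$ be the child of $t$ on the way to $z$. The plan recommends a move $x\in L(h)$ with $(h,x)\sim t'$. Such a move exists by (3), and its load is at most $1+2\eta$.

If player $j$ obeys, the new pair is $(t',z)$. If he makes another move $x''$ of load at most $1-2\eta$, choose a child $t''\sim(h,x'')$. Its load is at most $1-\eta$, so the definition of $E(t)$ supplies a leaf $z''$. The new pair is $(t'',z'')$.

Whenever all remaining players obey, the final play is related to the current target. A deviation therefore gains at most $2\eta U_j+2\eta U_j<5\eta U_j$, and the value is at least $OPT-2\eta U_1$. □

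Apart from evaluating lists, distances, payoffs and loads, the work is polynomial in the size of the tree.

### 4.2. The general model

Write $u_j=u_j^+-u_j^-$, where $u_j^+$ adds up the positive parts of the table entries and $u_j^-$ adds up their negative parts. For arbitrary scales $U_j>0$, define the *clipped* payoffs

$$\min\{u_j^+,U_j\}-\min\{u_j^-,U_j\}.$$

We construct a model of accuracy $\eta=\epsilon/5$ for the game with clipped payoffs.

Let $A^k(z)=\sum_iA_i^k(z_i)$ be the vector consisting of all $u_j^\pm/U_j$ and all constraint functions divided by 2. It is nonnegative and has dimension $d_k\le k(m+2)$. Put $\eta_k=\eta/2$.

For $j=k,\dots,1$, apply Lemma 3 with dimension $d_j$ and accuracy $\eta_j/2$. Call the results $d_{j-1}$, $\eta_{j-1}$ and $\psi_j$. Define

$$A_i^{j-1}(h_i)=\psi_j\big(\{A_i^j(h_i,s):s\in S_i^j\}\big),\qquad A^{j-1}(h)=\sum_iA_i^{j-1}(h_i).$$

Each $A^j$ is again nonnegative and separable. Let $D_j(h,h')=\operatorname{dist}(A^j(h),A^j(h'))$.

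Now (M1) is Lemma 3, and (M3) holds by the choice of $A^k$. Lemma 1 gives lists satisfying (M2), of length at most $\lceil4/\eta_j\rceil^{d_j}$. The size of the tree therefore depends only on $k$, $m$ and $\epsilon$.

If $u_j^+$ and $u_j^-$ are at most $U_j$ on all plays with loads at most $1+\epsilon$, then clipping changes neither $OPT$ nor the payoffs of admissible plays. Lemma 4 now gives our main result.

**Theorem 1.** *Let $0<\epsilon\le1$. Consider a game with $k$ players and at most $m$ constraints per player. Suppose we are given numbers $U_j>0$ that bound $u_j^+$ and $u_j^-$ on all plays with loads at most $1+\epsilon$. Then one can compute a plan with slack $\epsilon$ and value at least $OPT-\epsilon U_1$ that is enforced by the payments $\epsilon U_j$.*

*Computing the plan, and each recommendation, takes at most $CN(\log 2N)^C$ arithmetic operations on numbers of polynomial length, where $C$ is a computable function of $k$, $m$ and $\epsilon$.*

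The bound is at most $C'(k,m,\epsilon)N^2$. Thus neither the precision nor the number of levels enters the exponent of $N$.

**Remark 1.** If the leader has a single constraint, her own move can be made exactly feasible. Restrict her to feasible moves and use her load as the cost in Lemma 1. Property (M1) is trivial at the root.

The construction works for the clipped game with any scales. This gives two multiplicative results. In both, $G$ ranges over the powers of two from below the least positive payoff entry to above four times the sum of the positive entries. There are polynomially many such values.

**Corollary 1.** *If all entries of $u_1$ are nonnegative, then the value in Theorem 1 can be made at least $(1-\epsilon)OPT$, in polynomial time for fixed $k,m,\epsilon$. No bound $U_1$ is needed.*

**Proof.** For each $G$, use $U_1=G$ and precision $\epsilon/2$, and keep the best plan. Clipping $u_1$ does not affect the followers and can only decrease the value. If $OPT>0$, a choice with $OPT\le G<2OPT$ loses at most $\epsilon OPT$. □

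**Corollary 2.** *Suppose each of the $k$ moves belongs to a maximizer or a minimizer of one separable function $u$ with nonnegative entries. Let $V$ be the minimax value. For fixed $k,m,\epsilon$, either side can compute in polynomial time a strategy with loads at most $1+\epsilon$ and the following guarantee against all opposing moves of load at most $1-\epsilon$. The maximizer secures $u\ge(1-\epsilon)V$, and the minimizer secures $u\le(1+\epsilon)V$. No payments are made.*

**Proof.** Add a leader who has only one move and shares the payoff of our side. For each $G$, use the payoffs $\pm\min\{u,G\}$, scales $G$ and precision $\epsilon'=\epsilon/(4k+4)$. The clipped game has minimax value $\min\{V,G\}$.

Let our side obey the plan. Each deviation of the opponent improves the obedient continuation for him by at most $\epsilon'G$. Let $v_G$ be the value of $\min\{u,G\}$ when everybody obeys. The maximizer then has the guarantee $u\ge v_G-k\epsilon'G$. The minimizer has the guarantee $u\le v_G+k\epsilon'G$, provided this number is less than $G$. Choose the $G$ with the best guarantee.

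If $V>0$, take $2V\le G<4V$. The guarantee is valid and is worse than $V$ by at most $(k+1)\epsilon'G<\epsilon V$. If $V=0$, only the minimizer needs an argument. The smallest $G$ keeps $u$ below the least positive entry, which forces $u=0$. □

In particular, Corollary 2 applies to the protection and interdiction knapsack games of [10] with any fixed number of rounds.

### 4.3. Exact capacities: any fixed number of players

Assume private knapsacks, and assume that an item packed by nobody contributes 0 to all payoffs. Define the *mass* $\mu_i$ of item $i$ as the largest absolute entry in its payoff tables. Let $\Gamma>0$ bound the mass of every set that fits into one of the knapsacks. The least such bound can be approximated by [1].

Scale so that $\Gamma=1$ and all $W_j=1$. Put $\eta=\epsilon/5$, and choose $\gamma\le\eta/(6^{k+1}+2k)$ with $1/\gamma$ integral. Call an item *small* if $\mu_i\le\delta$, and *large* otherwise. The number $\delta\le\gamma$ is fixed below.

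For each player $j$, divide the small items into *classes* according to their ratios $w_i^j/\mu_i$. The ratio is $\infty$ if $\mu_i=0$.

* *Cheap* items have ratio at most $1/2$. Their total mass is at most 1, since otherwise a subset of mass in $(1,2]$ would fit. Sort them by increasing ratio and cut the list into classes of mass between $\gamma$ and $2\gamma$. The last class may have smaller mass.
* *Moderate* items have ratio in $(1/2,1/\gamma]$. Divide them into geometric classes in which the ratios differ by a factor of at most $1+\gamma$.
* The other items are *expensive* and form one class. A feasible set contains mass at most $\gamma$ from this class.

The treatment of cheap items is the linear grouping of [16].

**Lemma 5.** *Fix a player. Let $X,X'$ be sets of small items such that $X$ has mass at most 1 and $X'$ has no expensive item. Suppose that $X'$ has no more mass than $X$ in each class. Then one can delete mass at most $5\gamma$ from $X'$ so that the rest weighs no more than $X$.*

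**Proof.** Delete cheap items from $X'$ in order of decreasing ratio, until mass at least $2\gamma$ is gone or none is left. This removes mass at most $3\gamma$.

For a threshold $\theta\geq 0$, consider the first cheap class that contains a ratio above $\theta$, if there is one. This class has mass at most $2\gamma$. So the remaining cheap mass of $X'$ with ratio above $\theta$ is at most the original mass of $X'$ in later cheap classes. That is at most the cheap mass of $X$ with ratio above $\theta$. Integrating over $\theta$ shows that the remaining cheap part of $X'$ weighs no more than the cheap part of $X$.

The moderate part of $X'$ weighs at most $1+\gamma$ times that of $X$, and its mass is at most 1. Delete its items in order of decreasing ratio, until mass at least $\gamma$ is gone or none is left. This removes mass at most $2\gamma$ and at least a $\gamma$-fraction of its weight. Since $(1+\gamma)(1-\gamma)\le1$, the lemma follows. □

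The *type* of a small item records its $k$ classes and its payoff tables, divided by $\mu_i$ and rounded down to multiples of $\gamma$. Items of mass zero get zero tables. The number of types is at most a constant $T$ that depends only on $k$ and $\gamma$. Put $\delta=\gamma/(2^kT)$.

A history $h$ divides the small items into *cells* according to their type and the pattern $h_i$. Let $D_j(h,h')=\infty$ if the histories differ on a large item. Otherwise, let $D_j(h,h')$ be the $\ell_1$-distance between their vectors of cell masses. Put $\eta_0=0$ and $\eta_j=6\eta_{j-1}+28\gamma$, so that $\eta_k\le6^{k+1}\gamma$.

We apply Section 4.1 to the game whose moves are the feasible packings, with all loads set to zero and all scales equal to 1.

*Property (M1).* Let $D=D_{j-1}(h,h')\le\eta_{j-1}$, and let $X$ be packed after $h$. After $h'$, pack the same large items. In each cell that is not expensive for player $j$, greedily pack as much mass as $X$ took from the corresponding cell, without exceeding it. Then apply Lemma 5 to the small items. The resulting set is feasible.

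Its total shortfall in mass, compared with $X$, is at most $D+7\gamma$. Of this, $D$ is due to differing cell masses, $\gamma$ to the greedy steps, $\gamma$ to expensive items and $5\gamma$ to deletions. The new distance is at most $D+2(D+7\gamma)\le\eta_j/2$.

*Property (M2).* Apply Lemma 1 to the small items with accuracy $\delta$. Use one coordinate per cell to record the packed mass, and use the weight as the cost. Truncation has no effect on feasible sets. Combine each computed set with each set of at most $1/\delta$ large items, and keep the feasible unions. This list has polynomial length and represents every feasible move within $D_j$-distance $2\gamma\le\eta_j/2$.

*Property (M3).* In any play, the packed items have total mass at most $k$. Rounding the tables therefore changes a payoff by at most $k\gamma$. Payoffs of related plays differ by at most $\eta_k+2k\gamma\le\eta$.

The tree has polynomial size. The slack in Lemma 4 plays no role, because all loads are zero. We conclude:

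**Theorem 2.** *Fix $k$ and $0<\epsilon\le1$. For games with private knapsacks in which unpacked items pay nothing, one can compute in polynomial time a plan with slack 0 and value at least $OPT-\epsilon\Gamma$. It is enforced by a payment of $\epsilon\Gamma$ to each follower, and its recommendations take polynomial time.*

**Remark 2.** Consider the competitive Chen–Zhang model with $k$ players. An item pays $p_i$ to a sole packer, and between 0 and $p_i$ to each of several packers. The leader maximizes the total profit. Here $\mu_i\le kp_i$, so the least valid $\Gamma$ is at most $k$ times the cooperative optimum. Both the loss and the payments can thus be made an arbitrarily small fraction of the cooperative optimum, with exact capacities.

### 4.4. Exact capacities: two players

Let $k=2$, with private knapsacks. Write $w_i$ and $W$ for the follower's weights and capacity. The payoffs of the leader and the follower are

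$$g(x,y)=\sum_ig_i(x_i,y_i),\qquad f(x,y)=\sum_if_i(x_i)y_i ,$$

scaled to have integer entries. Let $\varphi(x)$ be the follower's optimum after $x$.

A pair $(s,t)\in\{0,1\}^2$ is *usable* for item $i$ if $t=0$, or if $f_i(s)\ge0$ and $w_i\le W$. Best responses involve only usable pairs, and so will our algorithm. We assume that $g_i\ge0$ on usable pairs. This holds in the Chen–Zhang problem for all signs of the $a_i$.

Choose $\eta\le\epsilon/23$ with $1/\eta$ integral, and put $\delta=\eta^2$. Let $(x^*,y^*)$ attain $OPT$. Guess a number $F$, either 0 or a power of $1+\eta$, with

$$\varphi(x^*)\le F\le(1+\eta)\varphi(x^*).$$

We say that $x$ makes an *offer* on item $i$ if $f_i(x_i)>0$ and $w_i\le W$. An offer is *small* if its profit is at most $\delta F$, and *large* otherwise. Divide the large offers of profit at most $F$ into a constant number of classes, in each of which the profits differ by a factor of at most $1+\eta$. As in [8], we will control each class through its lightest items.

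For the small offers we use the dual of the fractional knapsack problem (cf. [9]). Put

$$H_x(\lambda)=\sum_{i:\ x\text{ makes a small offer on }i}(f_i(x_i)-\lambda w_i)^+ .$$

The fractional optimum on these offers with capacity $R$ is

$$K_x(R)=\min_{\lambda\in\Omega}\big(\lambda R+H_x(\lambda)\big),$$

where $\Omega$ consists of 0 and all positive ratios $f_i(s)/w_i$ with $w_i>0$. This value exceeds the integral optimum by at most $\delta F$.

**Algorithm 2.** Try all possibilities for $F$ and for the following guesses. To *fix* an item means to guess and prescribe $(x_i^*,y_i^*)$.

1. Forbid all offers of profit above $F$. Order the items by increasing $w_i$. For each class, guess and fix the first $1/\delta$ items on which $x^*$ makes an offer of that class. Forbid offers of the class on all other items that precede the last of these. If there are fewer than $1/\delta$ such items, fix them all and forbid the class everywhere else.
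2. Fix the items on which $y^*$ accepts a large offer; there are fewer than $1/\delta$. Also fix the $\min\{n,1/\delta\}$ items with the largest values $g_i(x_i^*,y_i^*)$. On unfixed items, forbid accepting a large offer, and forbid all pairs whose $g_i$-value exceeds the least of these largest values.
3. If $F>0$, then for $r=1,\dots,2/\eta$ guess the least $\lambda_r\in\Omega$ with $H_{x^*}(\lambda_r)\le r\eta F$, if it exists.
4. Form the linear program in which each item takes a convex combination of its permitted usable pairs. Maximize $g$ subject to both capacities, $f\ge F/(1+\eta)$, and $H_x(\lambda_r)\le r\eta F$ for all guessed $\lambda_r$. If it is feasible, find a basic optimal solution.
5. On each fractional item, set $y_i=0$ and take the least value of $x_i$ in the support.

There are polynomially many guesses, and every pair produced is feasible.

**Lemma 6.** *For the correct guesses, Algorithm 2 produces a pair with*

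$$g(x,y)\ge(1-3\eta)OPT,\qquad f(x,y)\ge(1-4\eta)F,\qquad\varphi(x)\le(1+6\eta)F .$$

**Proof.** The pair $(x^*,y^*)$ is feasible for the linear program. Besides nonnegativity and one equation per item, the program has at most $2/\eta+3\le3/\eta$ constraints. So at most $3/\eta$ items are fractional.

Rounding one such item loses at most $\delta\, OPT$ in $g$ and at most $\delta F$ in $f$. It adds at most $\delta F$ to each $H_x(\lambda_r)$, and it creates no offer forbidden in Step 1. This gives the first two inequalities, and also

$$H_x(\lambda_r)\le(r+3)\eta F.\tag{4}$$

If $F=0$, then $x$ makes no offers and $\varphi(x)=0$. So let $F>0$.

For $0\le R\le W$, let $\lambda$ attain $K_{x^*}(R)$. As $K_{x^*}(R)\le2F$, there is $1\le r\le2/\eta$ with $(r-1)\eta F\le H_{x^*}(\lambda)\le r\eta F$. Then $\lambda_r$ exists and is at most $\lambda$. By (4),

$$K_x(R)\le\lambda_rR+(r+3)\eta F\le K_{x^*}(R)+4\eta F.\tag{5}$$

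Take a best response to $x$. It accepts fewer than $1/\delta$ offers from each class. Otherwise, by Step 1, the $1/\delta$ items guessed for that class would fit together, and they would give $\varphi(x^*)>F$.

In each class, replace the accepted offers by equally many of the first guessed items. This gives a set $B$ of items on which $x^*$ makes large offers. It weighs no more than the items it replaces. If $P\le F$ is its profit under $x^*$, the replaced offers had profit at most $(1+\eta)P$. With $R=W-w(B)$, inequality (5) yields

$$\varphi(x)\le P+\eta F+K_x(R)\le P+K_{x^*}(R)+5\eta F\le\varphi(x^*)+\delta F+5\eta F\le(1+6\eta)F .\qquad\square$$

It remains to select one of the pairs. For each of them, use [1] to compute $\tilde\varphi$ with $(1-\eta)\varphi(x)\le\tilde\varphi\le\varphi(x)$. Keep the pairs with $f(x,y)\ge(1-10\eta)\tilde\varphi$, and return one with the largest $g$. The pair of Lemma 6 is kept, and every kept pair has $f(x,y)\ge(1-11\eta)\varphi(x)$. This proves:

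**Theorem 3.** *Fix $0<\epsilon\le1$. Consider two players with private knapsacks and payoffs $g,f$ as above, where $g_i\ge0$ on usable pairs. One can compute in polynomial time a feasible pair $(x,y)$ with*

$$g(x,y)\ge(1-\epsilon)OPT,\qquad\varphi(x)-f(x,y)\le\epsilon f(x,y).$$

*Hence any payment above $\epsilon f(x,y)$ makes $y$ the follower's unique best response.*

In the Chen–Zhang problem, $f\le g$ on usable pairs. The leader therefore retains $(1-\epsilon)^2OPT$ after paying, up to an arbitrarily small amount.

## 5. Lower bounds

The payment in Theorem 3 and both halves of the slack in Theorem 1 are needed, already for private knapsacks.

**Theorem 4.** *Unless $P=NP$, none of the following can be done in polynomial time for games with private knapsacks.*

*(a) In the setting of Theorem 3, find without payments a leader's move whose optimistic payoff is within a finite factor of $OPT$.*

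*(b) For $k=3$ and $\epsilon=1/4$, compute and execute a plan as in Theorem 1 in which the leader's move and all recommended moves are feasible.*

*(c) For $k=4$ and $\epsilon=1/4$, compute and execute a plan as in Theorem 1 that deters all feasible deviations.*

**Proof.** We reduce from Partition. Given positive integers $c_1,\dots,c_n$ with sum $2B\ge4$, the question is whether some subset has sum $B$.

(a) The follower has capacity $B$. Whatever the leader does, item $i$ has weight and profit $c_i$ for him, and an extra item 0 has weight $B$ and profit $B-1/2$. His best responses contain item 0 exactly when there is no partition. The leader can pack any set. She receives 1 if $x_0=y_0$, and 0 otherwise. Thus $OPT=1$, and any move with positive payoff decides the instance.

(b) Players 1 and 2 have weights $c_i$ and capacity $B$. Player 3 has unit weights and capacity $3/2$. With or without slack, he can pack one item but not two. Let $u_3$ count the items packed by player 3 alone, and let $u_1=u_2=-u_3$. We may take all $U_j=1$.

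If a partition exists, then $OPT=0$, so the plan has value 0. Otherwise, feasible moves of players 1 and 2 leave some item unpacked. A payment of $1/4$ cannot stop player 3 from taking such an item, so the value is $-1$.

(c) The leader can pack any set. Player 2 has weights $c_i$ and capacity $B-1$. Players 3 and 4 have unit weights and capacity $3/2$. Let $u_3$ count the items packed by players 1 and 3 but not by player 2. Let $u_4$ count those packed by player 4 but by neither player 1 nor player 2. Put $u_1=-u_2=u_3+u_4$ and all $U_j=2$.

If a partition exists, the leader can pack one half. Player 2 can then cover neither half, so $OPT=2$ and the plan has value 2. Otherwise, for every move of the leader, player 2 can feasibly cover her set or its complement. This secures him at least $-1$. A payment of $1/2$ cannot make him accept $-2$, so the value is at most 1. □

Part (b) also shows that $\Gamma$ in Theorem 2 cannot be replaced by the bounds $U_j$ of Theorem 1.

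## 6. Remarks

For a fixed number of levels and constraints, small payments together with a small slack give near-linear approximation schemes for games that are hard for arbitrary levels of the polynomial hierarchy. The result is theoretical: our constant $C(k,m,\epsilon)$ is a tower of exponentials of height $O(k)$.

A running time polynomial in $1/\epsilon$ is impossible in Corollary 2 unless $P=NP$. Indeed, DeNegre's problem is NP-hard for unary data [7]. After adding $1/2$ to its integer capacities, an inverse polynomial $\epsilon$ makes the slack irrelevant. Playing the two strategies against each other would then reveal the exact value. We do not know whether the height of the tower must grow with $k$.

For $k\geq 3$, our payments are measured against a global scale. It would be interesting to know when they can instead be bounded by a small fraction of what each follower actually earns, as in Theorem 3.
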